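# Exact Convergence Rates for kNN Classification in a Boltzmann Valley: Symmetry, Mean Curvature and the Helicoid

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Shafaei and Lan introduced Boltzmann margin to obtain near-exponential rates for kNN classification without a gap between the classes. We determine when kNN achieves such a rate if the density vanishes like $\exp(-\gamma|\eta-1/2|^{-\beta})$ on an analytic Bayes boundary. Outside an explicit resonant case, there are two possibilities. If the posterior is symmetrically distributed on every small ball centered on the boundary, the best rate is $\exp(-\Theta(n^{\beta/(\beta+2)}))$. Otherwise it is only $\exp(-(C+o(1))(\ln n)^q)$, and we compute both $q$ and $C$. The lower bounds hold for each fixed distribution, for data-dependent choices of $k$, and for ensemble kNN. When the example of Yang et al. is built around a surface in $\mathbb R^3$, the rate is near-exponential if and only if the surface is a plane or a helicoid.

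## 1 Introduction

The convergence rate of a classifier depends on how much data lies near the Bayes boundary. Tsybakov margin leads to polynomial rates and Massart margin to exponential ones (Audibert and Tsybakov, 2007; Chaudhuri and Dasgupta, 2014). Yang et al. (2026) proposed an intermediate condition on the posterior $\eta$, called Boltzmann margin:

$$\Pr\{|\eta(X)-1/2|\le t\}\le\alpha\exp(-\gamma t^{-\beta})\quad\text{for all }t>0.\tag{1}$$

They bound the excess error of kNN by $O(\exp(-cn^{\beta/(\beta+2+d/\upsilon)}))$ when $\eta$ is $\upsilon$-Hölder and every ball of radius $r$ has mass at least $\min(C_dr^d,1)$.

This mass assumption excludes the distributions that motivate the margin. If $\eta(p)=1/2$, then (1) and Hölder continuity make the mass of $B(p,r)$ smaller than every power of $r$. In particular, their theorem does not cover their numerical example, a one-dimensional density that falls symmetrically to zero at the boundary. *When the data do reach the boundary, is kNN near-exponential, and how far can the exponent be improved?*

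We answer this question for *Boltzmann valleys*, the analytic distributions in any dimension whose density decays as in that example. Under an exact local symmetry, which we call balance, the exponent improves to $\beta/(\beta+2)$ and no further. Without balance, and outside a resonant case, the rate is only quasi-polynomial. Table 1 summarizes the results.

| Work | Distribution | Error order | Type |
|---|---|---|---|
| Chaudhuri and Dasgupta (2014) | Massart margin | $e^{-cn}$ | upper bound |
| Yang et al. (2026) | (1) and minimal mass | $e^{-cn^{\beta/(\beta+2+d/\upsilon)}}$ | upper bound |
| Ours | balanced valley | $e^{-cn^{\beta/(\beta+2)}}$ | exact exponent |
| Ours | unbalanced, nonresonant valley | $e^{-c(\ln n)^q}$ | exact $q$ and $c$ |
| Ours | distance valley, boundary not minimal | $e^{-c(\ln n)^{\beta+2}}$ | exact $c$ |
| Ours | distance valley in $\mathbb R^3$, plane or helicoid | $e^{-cn^{\beta/(\beta+2)}}$ | exact exponent |
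| Ours | distance valley in $\mathbb R^3$, other minimal surface | $e^{-c(\ln n)^{2\beta+6}}$ | exact $c$ |

*Table 1: Rates for optimally tuned kNN. Our rows also hold for ensemble kNN (ekNN). Our upper bounds measure the error away from the points where the Bayes boundary meets the edge of the data space.*

The mechanism is as follows. A ball centered on the boundary needs radius $r\asymp(\ln n)^{-1/\beta}$ before it holds any training point. An asymmetry between the two sides moves the kNN boundary by some power $r^q$, and the strip it sweeps has mass $\exp(-c(\ln n)^q)$. The main work is to identify all such asymmetries and decide when they can cancel.

Section 2 reviews related work and Section 3 defines valleys. Sections 4 and 5 treat kNN and ekNN, and Section 6 gives examples. All proofs are in the appendices.

## 2 Related Work

### 2.1 kNN Classification

Hall et al. (2008), Samworth (2012) and Cannings et al. (2020) give asymptotic expansions of the kNN excess error. Their leading terms come from boundary points where the density is positive, and their rates are polynomial. Chaudhuri and Dasgupta (2014) give distribution-dependent upper and lower bounds in terms of averages of $\eta$ over balls. Our probabilistic arguments follow their approach, with spheres in place of balls. Gadat et al. (2016) study the role of minimal mass.

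In regression, logarithmic rates at an exponential zero of the design density are due to Gaïffas (2005) and Antoniadis et al. (2014). We know of no published lower bound for kNN under Boltzmann margin.

### 2.2 Ensemble kNN Classification

Samworth (2012) compares bagged and ordinary nearest neighbor rules in the polynomial regime. Yang et al. (2026, Theorem 5.1) extend their bound to ekNN. They also observe straighter error curves for ekNN in experiments and ask for an explanation. We show that ekNN does not improve any of our rates in Table 1.

### 2.3 Surfaces That Bisect Balls

Local majority voting moves an interface by its mean curvature (Merriman et al., 1992). Nitsche (1995) proved that the plane and the helicoid are the only surfaces in $\mathbb R^3$ that bisect all small balls centered on them. Magnanini et al. (2006, 2016) study related surfaces and derive curvature expansions for thin spherical caps.

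Nitsche's theorem suggested Theorem 4.4(iii). The last step of its proof, Lemma B.2, is a local computation of his kind, and we claim no novelty for that step.

## 3 Preliminaries

Let $X$ have law $\mu$ and density $f$, with compact support $\mathcal X\subset\mathbb R^D$. Distances are Euclidean. The label is $Y\in\{0,1\}$, the posterior is $\eta(x)=\mathbb E[Y\mid X=x]$, and $s=\eta-1/2$ is continuous. The Bayes classifier is $\hat y_*=\mathbb I\{s\ge0\}$. The training data are $n$ i.i.d. copies of $(X,Y)$.

### 3.1 Boltzmann Valley

For $\beta,\gamma>0$, put $\phi(v)=|v|^{-\beta-1}\exp(-\gamma|v|^{-\beta})$ and $\phi(0)=0$.

**Definition (Boltzmann Valley).** A distribution is a *valley* if $\Gamma=\{s=0\}\cap\operatorname{int}\mathcal X$ is nonempty and connected, and on some open neighborhood $U$ of $\{s=0\}$:

- $s$ extends to a real-analytic function with $\nabla s\ne0$;
- $f=h\,\phi(s)$ on $U\cap\mathcal X$, for a real-analytic $h>0$ on $U$.

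It is a *distance valley* if $h$ is constant and $\|\nabla s\|=1$ on $U$, so that $s$ is locally the signed distance to $\Gamma$.

Since $\int_0^t\phi=(\beta\gamma)^{-1}e^{-\gamma t^{-\beta}}$, the coarea formula shows that every valley satisfies (1) for some $\alpha$. The example of Yang et al. (2026, Section 6) is a distance valley with $D=1$. On $\Gamma$ we write $\lambda=\|\nabla s\|$ and $\nu=\nabla s/\lambda$.

As in Samworth (2012), we measure error on a compact window $W\subset\mathcal X$. We require $\Sigma=W\cap\{s=0\}$ to lie in $\Gamma$ and to be the closure of the nonempty set $\Gamma\cap\operatorname{int}W$. Define

$$\mathcal E(\hat y)=\int_W2|s(x)|\,\Pr\{\hat y(x)\ne\hat y_*(x)\}\,d\mu(x).$$

If $\{s=0\}$ avoids $\partial\mathcal X$, we may take $W=\mathcal X$, and $\mathcal E$ is the usual expected excess error. A lower bound on $\mathcal E$ is always a lower bound on that error.

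**Definition (Balance).** A valley is *balanced* if, for every $p\in\Gamma$ and all small $r$, the conditional law of $s(X)$ given $X\in B(p,r)$ is symmetric about $0$.

The next lemma lets us measure departures from balance. Let $\tau$ be the first coordinate of a uniform point on the unit sphere of $\mathbb R^D$.

**Lemma 3.1.** *For $x$ near $\Gamma$ there are functions $S_x(u)$ and $J_x(u,\rho)$, jointly analytic in all arguments for small $u,\rho$, with $S_x(0)=s(x)$, $S_x'(0)=\|\nabla s(x)\|$ and $J_x(0,0)=1$, such that for every bounded measurable $F$ and small $r$,*

$$\operatorname*{avg}_{\partial B(x,r)}h\,F(s)=h(x)\,\mathbb E\big[F(S_x(r\tau))\,J_x(r\tau,\;r^2-r^2\tau^2)\big].\tag{2}$$

*When $D=1$, $J_x$ does not depend on $\rho$.*

For $p\in\Gamma$, expand

$$S_p(u)=\sum_{i\ge1}\sigma_i(p)u^i,\qquad J_p(u,\rho)=\sum_{i,j\ge0}a_{ij}(p)u^i\rho^j.$$

We call the following functions on $\Gamma$ *obstructions*, and give each an *order*:

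- $\sigma_i$ with $i$ even, of order $i$;
- $a_{ij}$ with $i$ odd, of order $i-1+(j+1)(\beta+2)$.

If some obstruction is not identically zero, let $q\ge2$ be the smallest order of such an obstruction, and put

$$\theta=-\frac{\sigma_q}{\lambda}-\sum_{a_{ij}\text{ of order }q}\pi_j\,a_{ij}\Big(\frac{\lambda^\beta}{\beta\gamma}\Big)^{j+1},\qquad\pi_j=\prod_{l=0}^{j-1}(D-1+2l).\tag{3}$$

Here and below, $\sigma_q$ is read as $0$ unless $q$ is an even integer. The valley is *nonresonant* if $\theta\not\equiv0$.

**Lemma 3.2.** *A valley is balanced if and only if all obstructions vanish identically. An unbalanced valley is nonresonant whenever $\beta$ is irrational. For any fixed $\beta$, $s$ and $h$ (up to normalization), it is nonresonant for all but finitely many $\gamma$.*

## 4 Results for kNN Classifier

The classifier $\hat y_k$ predicts $1$ at $x$ if the average label of the $k$ nearest neighbors of $x$ is at least $1/2$. Throughout, $\kappa>0$ is a small constant depending on the valley and the window.

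An *adaptive kNN classifier* predicts $\hat y_{\hat k}(x)$, where $1\le\hat k\le\kappa n$ may depend on $x$, on the whole training set and on the distribution. This includes cross-validated, local and oracle choices of $k$.

**Theorem 4.1 (Balanced).** *In a balanced valley there are $c,C>0$ such that:*

*(i) $\mathcal E(\hat y_k)\le C\exp(-ck^{\beta/(\beta+2)})$ for all $1\le k\le\kappa n$;*

*(ii) for large $n$, every adaptive kNN classifier has $\mathcal E\ge\exp(-Cn^{\beta/(\beta+2)})$.*

For $d=D$ and $\upsilon=1$, Yang et al. choose $k\asymp n^{(\beta+2)/(\beta+2+D)}$. With that choice, (i) gives exactly their rate, now without minimal mass. Taking $k\asymp n$ removes the dimension from the exponent, and (ii) shows that the result is optimal.

The second theorem is our main result.

**Theorem 4.2 (Unbalanced).** *In an unbalanced, nonresonant valley, put*

$$\theta_*=\max_\Sigma\lambda^{1-q}|\theta|>0,\qquad C_*=\gamma^{1-q}\theta_*^{-\beta}.$$

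*(i) If $k\ge(\ln n)^{1+q+2q/\beta}$ and $k/n\to0$, then*

$$\mathcal E(\hat y_k)=\exp\big(-(C_*+o(1))\,(\ln(n/k))^q\big).$$

*(ii) Uniformly over adaptive kNN classifiers, $\mathcal E\ge\exp(-(C_*+o(1))(\ln n)^q)$.*

Thus, outside resonance, the best kNN rate is either near-exponential or quasi-polynomial. The two cases call for opposite tuning. A balanced valley favors linear $k$. In an unbalanced valley a polylogarithmic $k$ attains (ii), while $k=n^a$ multiplies $C_*$ by $(1-a)^q$.

### 4.1 Extended Results

The first obstruction is the second normal derivative of the posterior.

**Corollary 4.3.** *If $\partial_\nu^2\eta\not\equiv0$ on $\Gamma$, then Theorem 4.2 applies with $q=2$ and $\theta_*=\max_\Sigma|\partial_\nu^2\eta|/(2\lambda^2)$.*

In a distance valley only the shape of $\Gamma$ can break the balance. Let $A=-d\nu$ be the shape operator and $H=\operatorname{tr}A$ the mean curvature, so that $\Gamma$ is minimal when $H\equiv0$. For $D=3$, let $K=\det A$ be the Gauss curvature, and put $Q=\langle A,\nabla^2K\rangle$, with the Hessian taken on $\Gamma$.

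**Theorem 4.4 (Geometry).** *Consider a distance valley, with any $\beta,\gamma>0$.*

*(i) If $D\ge2$ and $\Gamma$ is not minimal, then Theorem 4.2 applies with*

$$q=\beta+2,\qquad C_*=\frac1\gamma\Big(\frac{2\beta}{\max_\Sigma|H|}\Big)^\beta.$$

*(ii) If $\Gamma$ lies in a hyperplane, or if $D=3$ and $\Gamma$ lies in a helicoid, then Theorem 4.1 applies.*

*(iii) If $D=3$ and $\Gamma$ is any other minimal surface, then $Q\not\equiv0$, and Theorem 4.2 applies with*

$$q=2\beta+6,\qquad C_*=\frac1{\gamma^5}\Big(\frac{8\beta^2}{\max_\Sigma|Q|}\Big)^\beta.$$

This determines the rate in every distance valley with $D\le3$. In $\mathbb R^2$ it is near-exponential only for straight boundaries, and in $\mathbb R^3$ only for planes and helicoids. A closed hypersurface is never minimal, so case (i) covers every closed boundary in every dimension $D\ge2$.

## 5 Results for ekNN Classifier

Let $I_1,\dots,I_m\subset\{1,\dots,n\}$ have size $\tilde n$ and be chosen independently of the data. The ekNN classifier averages the $m$ kNN regression estimates built on these subsets and compares the average with $1/2$. This covers both settings of Yang et al., namely disjoint blocks and subsampling without replacement.

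**Theorem 5.1.** *The lower bounds of Theorems 4.1(ii) and 4.2(ii) hold uniformly over all ekNN classifiers with $k+\ln m\le\kappa\tilde n$.*

For large $\tilde n$, the condition includes the parameters allowed in Yang et al. (2026, Theorem 5.1). Taking $m=1$ and $\tilde n=n$ gives matching upper bounds. So ensembles do not improve the exponent in a balanced valley, and do not even improve $C_*$ in an unbalanced, nonresonant one.

### 5.1 Other Results

The slow rates in Theorem 4.4 are caused by voting. A rule that uses the midrange of local averages is unaffected by curvature.

Partition $\mathbb R^D$ into cubes of side $t=n^{-1/(\beta+2+D)}$. Call a cube *full* if it holds at least $c_0nt^D$ training points. Among the full cubes meeting $B(x,\varrho)$, take the largest and the smallest average label. Predict $1$ if their sum is at least $1$ or if there is no such cube, and predict $0$ otherwise.

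**Proposition 5.2.** *In every distance valley, if $\varrho$ and then $c_0$ are small enough constants, this classifier has $\mathcal E\le C\exp(-cn^{\beta/(\beta+2+D)})$.*

## 6 Examples

**The example of Yang et al.** It is balanced, and $W=\mathcal X$ is allowed. The best rate for kNN and for ekNN is $\exp(-\Theta(n^{\beta/(\beta+2)}))$.

**One posterior, two rates.** Let $W=\mathcal X=\{3/4\le\|x\|\le5/4\}\subset\mathbb R^3$ and $s=\|x\|-1$. If $h$ is constant, Theorem 4.4(i) gives the best rate

$$\exp\big(-(1+o(1))\,\beta^\beta\gamma^{-1}(\ln n)^{\beta+2}\big).$$

Now take $h\propto1/\|x\|$, which changes the density by a factor less than two. For $p\in\Gamma$ and a uniform point $x\in\partial B(p,r)$, we have $\|x\|^2=1+r^2+2r\tau$ with $\tau$ uniform on $[-1,1]$. So $\|x\|$ has density proportional to $\|x\|$ on $[1-r,1+r]$, and $h$ cancels this factor. The valley is balanced, and the best rate becomes $\exp(-\Theta(n^{\beta/(\beta+2)}))$.

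**Nonresonance is needed.** Let $\mathcal X=[-1/3,1/3]$, $\beta=2$, $s=x(1+x^3)^{-1/2}$ and $h\propto e^{\gamma x}/(1+x^3)$. The obstructions $\sigma_4=-1/2$ and $a_{10}=\gamma$ both have order $4$, and they cancel in (3). In fact $sf\propto x\phi(x)$ is odd. This is all that the proof of Theorem 4.1(i) needs, so this unbalanced valley has a near-exponential rate.

## 7 Conclusion and Discussion

In a Boltzmann valley, the margin parameters alone do not determine the kNN rate. Outside resonance, a near-exponential rate requires exact local symmetry, and its best exponent is then $\beta/(\beta+2)$. Otherwise the first asymmetry fixes a quasi-polynomial rate, which neither tuning nor ensembling improves.

Our lower bounds concern Euclidean neighborhoods holding at most a small fixed fraction of the data, and they are not minimax bounds. We have not classified resonant valleys, or balanced distance valleys with $D\ge4$.

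## Appendix A: Basic Results and Tools

Constants $c,C>0$ may change from line to line. They depend on the valley, on the window, and on $\epsilon$ once it is fixed.

### A.1 Normal Form (Lemmas 3.1 and 3.2)

**Proof of Lemma 3.1.** We use the Morse lemma with parameters. Near $x$, take the coordinates $v=s(y)-s(x)$ and $\zeta$, the projection of $y-x$ on $\nabla s(x)^\perp$. Then

$$\|y-x\|^2=v^2/\|\nabla s(x)\|^2+\|\zeta\|^2+O\big((|v|+\|\zeta\|)^3\big).$$

By the implicit function theorem, this function of $\zeta$ has an analytic critical point $\zeta_0(v)=O(v^2)$. The critical value is $u(v)^2$, where $u$ is analytic, $u(0)=0$ and $u'(0)=1/\|\nabla s(x)\|$. Taylor's formula gives

$$\|y-x\|^2=u^2+(\zeta-\zeta_0)^\top M(\zeta-\zeta_0),$$

where $M$ is analytic, symmetric, and equal to the identity at $y=x$.

Put $z=M^{1/2}(\zeta-\zeta_0)$. Then $(u,z)$ are analytic coordinates whose differential at $x$ is an isometry. In these coordinates, $\|y-x\|^2=u^2+\|z\|^2$, and $s$ is a function $S_x(u)$ of $u$ alone.

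Let $J_x(u,\rho)$ be the average of $h(y)\,|\det\partial y/\partial(u,z)|/h(x)$ over $\|z\|^2=\rho$. Terms of odd degree in $z$ average to zero, so $J_x$ is a convergent power series in $(u,\rho)$. Changing variables on $B(x,r)$ and differentiating in $r$ gives (2).

Every step is locally analytic in $x$. The result does not depend on the coordinates chosen on $\nabla s(x)^\perp$, because $S_x(\pm r)$ are the extreme values of $s$ on $\partial B(x,r)$, and (2) then determines $J_x$. The admissible range of $r$ is uniform on compact sets. ∎

**Proof of Lemma 3.2.** If all obstructions vanish, then $S_p$ is odd and $J_p$ is even in $u$, so (2) gives balance.

Conversely, differentiating in $r$ shows that balance makes the conditional law of $s$ symmetric on every small sphere about $p$. Its extreme values are $S_p(\pm r)$, so $S_p$ is odd. Then (2) forces $J_p$ to be even in $u$.

If $\beta$ is irrational, distinct obstructions have distinct orders, so (3) has a single term. In general, the obstructions of order $q$ multiply distinct powers of $1/\gamma$ in (3). At a point where one of them is nonzero, $\theta$ is a nonzero polynomial in $1/\gamma$. ∎

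Since $\theta$ is analytic, $\Gamma$ is connected and $\Sigma$ has interior in $\Gamma$, nonresonance implies $\theta_*>0$.

### A.2 Where the Vote Changes Sign

For a query point $x$, put $R=\|X-x\|$ and $b_x(r)=\mathbb E[s(X)\mid R=r]$. Given the distances $R_1,\dots,R_n$ of the training points, the labels are independent and

$$\Pr\{Y_i=1\mid R_1,\dots,R_n\}=1/2+b_x(R_i).\tag{4}$$

We have $b_x=G_x/N_x$, where $G_x(r)$ and $N_x(r)$ are the averages of $sf$ and $f$ over $\partial B(x,r)$. Near $\Gamma$, $sf=h\psi(s)$, where

$$\psi(v)=v\phi(v),\qquad\psi'(v)=\beta\phi(v)(\gamma|v|^{-\beta}-1).$$

Fix a compact neighborhood $\Sigma'$ of $\Sigma$ in $\Gamma$, and write $p_\delta=p+\delta\nu(p)$.

**Lemma A.1.** *There is $r_1>0$ with the following property. For $p\in\Sigma'$ and $0<r\le r_1$, there is $\delta_p(r)\in(-2r_1,2r_1)$ such that, for all $|\delta|\le2r_1$, $b_{p_\delta}(r)$ has the sign of $\delta-\delta_p(r)$ and*

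$$c\,|\delta-\delta_p(r)|\le|b_{p_\delta}(r)|\le1/4.$$

*If the valley is balanced, then $\delta_p(r)=0$, and $\mathbb E[b_x(R)^2\,\mathbb I\{R\le r_1\}]\le C\delta^2$ for $x=p_\delta$ with $0<\delta\le2r_1$.*

**Proof.** Note that $\psi/\psi'\to0$ at $0$. We can therefore choose $r_1$ so that (2) holds for $r\le r_1$, each ball $B(p,3r_1)$ lies in $U\cap\mathcal X$, and the following hold on that ball, with $\nu=\nu(p)$:

- $\partial_\nu s\ge\frac34\lambda(p)$, $\|\nabla s\|\le\frac54\lambda(p)$ and $|s|\le\frac14$;
- $\phi(v)$ and $\psi'(v)$ increase with $|v|$ over the range of $s$;
- $c\,\psi'(s)\partial_\nu s\le\partial_\nu(h\psi(s))\le C\psi'(s)$.

For $v'<v$ in that range,

$$\psi(v)-\psi(v')\ge\tfrac12(v-v')\max\{\phi(v),\phi(v')\}.$$

For equal signs this follows from the monotonicity of $\phi$. For opposite signs, use also $\max(|v|,|v'|)\ge(v-v')/2$.

Now translate a sphere of radius $r$ from $p_{\delta'}$ to $p_\delta$, where $\delta'<\delta$. Integrating the lower bound on $\partial_\nu(h\psi(s))$ and averaging over the sphere gives

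$$G_{p_\delta}(r)-G_{p_{\delta'}}(r)\ge c(\delta-\delta')\big(N_{p_\delta}(r)+N_{p_{\delta'}}(r)\big).$$

For $\delta=\pm2r_1$ the sphere lies in $\{\pm s>0\}$. So $\delta\mapsto G_{p_\delta}(r)$ has a unique zero $\delta_p(r)$, and the first claim follows.

If the valley is balanced, then $G_p(r)=0$. The upper bound on $\partial_\nu(h\psi(s))$ then gives

$$G_x(r)\le C\delta\operatorname*{avg}_{\|e\|=r}\big[\psi'(s(p+e))+\psi'(s(x+e))\big].$$

By balance, the set where $s(p+e)>0$ carries at least a fixed fraction of the average of the first term. On that set the first term is at most the second. Since $\psi'(s)\le C|s|^{-\beta}f$, we get

$$0\le b_x(r)\le C\delta\,\mathbb E[|s(X)|^{-\beta}\mid R=r].$$

Jensen's inequality finishes the proof, because $\mathbb E|s(X)|^{-2\beta}<\infty$ by (1). ∎

**Lemma A.2.** *In an unbalanced valley, $\delta_p(r)=(\theta(p)+o(1))r^q$ as $r\to0$, uniformly on $\Sigma'$.*

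**Proof.** Fix $\epsilon\ne0$, and let $x=p_\delta$ with $\delta=(\theta(p)+\epsilon)r^q$. By Lemma A.1, it suffices to show that $G_x(r)$ has the sign of $\epsilon$ for small $r$. All estimates below are uniform in $p$.

*Step 1: only two thin caps matter.* Put $u=r|\tau|$, $\rho=r^2-u^2$ and

$$F_\pm(u)=\psi(\pm S_x(\pm u))\,J_x(\pm u,\rho).$$

By (2), $G_x(r)=\frac12h(x)\,\mathbb E[F_+-F_-]$. Since $q\ge2$, we have $\pm S_x(\pm u)=\lambda u+O(r^2)$. Define

$$w=\frac{\lambda^\beta r^{\beta+1}}{\beta\gamma},\quad\text{so that}\quad(\ln\psi)'(v)=\frac{1+o(1)}{\lambda w}\quad\text{for }v=(1+o(1))\lambda r.\tag{5}$$

Let $e_r=1/\ln(1/r)$ and $I=[(1-e_r)r,r]$. The event $u\ge(1-e_r/2)r$ has probability at least $ce_r^D$. By (5), on this event $F_\pm$ exceed all values of $|F_\pm|$ outside $I$ by a factor of at least $c\exp(ce_rr^{-\beta})$.

Let $\mathbb E^*$ denote expectation under the law of $u$, restricted to $I$, reweighted by $F_++F_->0$, and normalized. Put $\Lambda=\frac12\ln(F_+/F_-)$. Then, for every $N$, $G_x(r)$ is a positive multiple of

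$$\mathbb E^*\tanh\Lambda+O(r^N).\tag{6}$$

*Step 2: expansion of $\Lambda$.* Superscripts $e$ and $o$ denote even and odd parts in $u$. Obstructions of order below $q$ vanish, so on $I$,

$$S_x^e(u)=S_p^e(u)+s(x)+O(|\delta|u^2)=\big(\sigma_q+\lambda(\theta+\epsilon)+o(1)\big)r^q.$$

Also $J_x^o=J_p^o+O(r^{q+1})$ and $J_p^o=O(r)$. Apply the mean value theorem to $\ln\psi$ and to $\ln$. By (5), uniformly on $I$,

$$w\Lambda=\big(\sigma_q/\lambda+\theta+\epsilon+o(1)\big)r^q+(1+o(1))\,wJ_p^o(u,\rho).\tag{7}$$

*Step 3: the case $q<\beta+2$.* Here $\theta=-\sigma_q/\lambda$ and $wJ_p^o=o(r^q)$. So $w\Lambda=(\epsilon+o(1))r^q$. Since $r^q/w\gg r$, throughout $I$ the value $\tanh\Lambda$ has the sign of $\epsilon$ and absolute value at least $r$. The claim follows from (6).

*Step 4: the case $q\ge\beta+2$.* Here $\Lambda=O(r)$, so $\tanh\Lambda=(1+o(1))\Lambda$. Put $\xi=(r-u)/w$.

For $D\ge2$, the density of $u$ is proportional to $\rho^{(D-3)/2}$. On $I$ we have $\rho=(2+o(1))rw\xi$ and $(\ln F_\pm)'=(1+o(1))/w$. So under $\mathbb E^*$, the density of $\xi$ is proportional to

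$$(1+o(1))\,\xi^{(D-3)/2}e^{-(1+o(1))\xi}$$

on an interval that exhausts $[0,\infty)$. By dominated convergence, $\mathbb E^*(2\xi)^j\to\pi_j$. This also holds for $D=1$, where $\xi=0$. Hence

$$w\,\mathbb E^*[u^i\rho^j]=(\pi_j+o(1))\Big(\frac{\lambda^\beta}{\beta\gamma}\Big)^{j+1}r^{\,i-1+(j+1)(\beta+2)}.$$

The power of $r$ is the order of $a_{ij}$. Truncate the series of $J_p^o$ at $i+2j\le q$. The remainder is $O(r^q)$, and contributes $o(r^q)$ to (7). Averaging (7) term by term and using (3) gives $w\,\mathbb E^*\tanh\Lambda=(\epsilon+o(1))r^q$. The claim follows from (6). ∎

### A.3 Lower Bounds for Local Votes

**Lemma A.3.** *In an unbalanced, nonresonant valley there is $r_0\in(0,r_1]$ with the following property. For each $\epsilon\in(0,1/2)$ and all large $L$, there is $T\subset W$ with*

$$\int_T2|s|\,d\mu\ge\exp\big(-(1-\epsilon)^{-\beta(q+5)}C_*L^q\big),$$

*and each $x\in T$ has a radius $r_-$ such that*

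$$\mu(B(x,r_-))\le e^{-(1+c)L},\qquad\operatorname{sgn}(s(x))\,b_x(r)\le-cL^{-q/\beta}\ \text{ for }r_-\le r\le r_0.$$

**Proof.** By Lemma A.2, choose $r_0$ so that $\delta_p(r)/(\theta(p)r^q)\ge1/2$ whenever $r\le r_0$ and $\lambda^{1-q}|\theta|\ge\theta_*/2$ at $p$.

Choose a nonempty relatively open $V\subset\Gamma$, with closure in $\operatorname{int}W$, on which $\lambda^{1-q}|\theta|\ge(1-\epsilon)\theta_*$ and $\theta$ has constant sign. Suppose it is positive, as the other case is symmetric. Put

$$\ell=(\gamma/L)^{1/\beta},\qquad r_-=(1-\epsilon)\ell/\lambda(p),\qquad t=(1-\epsilon)^{q+3}\theta_*\ell^q,$$

and let $T=\{p_\delta:p\in V,\ (1-\epsilon)t\le\lambda(p)\delta\le t\}$.

The set $T$ has volume at least $ct$, and $s\ge(1-o(1))(1-\epsilon)t$ on it. Since $\gamma(\theta_*\ell^q)^{-\beta}=C_*L^q$, the integral bound follows.

For $x\in T$, we have $|s|\le(1-\epsilon+o(1))\ell$ on $B(x,r_-)$. So (1) gives the mass bound.

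For large $L$ and all $r\in[r_-,r_0]$,

$$\lambda\delta_p(r)\ge(1-\epsilon)\lambda\theta r_-^q\ge t/(1-\epsilon).$$

For $r$ below a constant depending on $\epsilon$, the first inequality follows from Lemma A.2. For larger $r$, it follows from the choice of $r_0$ and $r_-\to0$. Thus $\delta-\delta_p(r)\le-c\ell^q$, and Lemma A.1 gives the last claim. ∎

In a balanced valley put $r_0=r_1$. Since $\mathcal X$ is the compact support of $\mu$, we have $\inf_{x\in\mathcal X}\mu(B(x,r))>0$ for each $r>0$. Let $\mu_0$ be this infimum at $r_0$, and require $\kappa\le\mu_0/40$. We use the Chernoff bound

$$\Pr\{B(x,r)\text{ holds fewer than }n\mu(B(x,r))/2\text{ training points}\}\le e^{-n\mu(B(x,r))/8}.\tag{8}$$

Call a classifier a *local vote* if the following holds for each $x\in W$ and $y\in\{0,1\}$. With probability at least $9/10$, the distances $R_i$ and any auxiliary randomness determine a set $\mathcal A$ of labelings of the training points in $B(x,r_0)$ such that:

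- (a) the prediction at $x$ is $y$ whenever the labels lie in $\mathcal A$;
- (b) $\mathcal A$ is closed under changing a label to $y$;
- (c) $\mathcal A$ has probability at least $1/(4n)$ under independent fair labels.

**Proposition A.4.** *The lower bounds of Theorems 4.1(ii) and 4.2(ii) hold uniformly over local votes.*

**Proof.** *Unbalanced case.* Apply Lemma A.3 with $L=\ln n$. Let $x\in T$, and let $y$ be the wrong label at $x$. With probability at least $1-n^{-c}$, the ball $B(x,r_-)$ holds no training point. By (4), each label in $B(x,r_0)$ then equals $y$ with conditional probability at least $1/2$.

By (b), (c) and a monotone coupling, $\mathcal A$ has conditional probability at least $1/(4n)$. So for large $n$, the point $x$ is misclassified with probability at least $1/(5n)$. Since $\ln(5n)=o((\ln n)^q)$, integrating over $T$ and letting $\epsilon\to0$ proves the claim.

*Balanced case.* Fix a nonempty relatively open $V\subset\Gamma$ with closure in $\operatorname{int}W$. Let $t=n^{-1/(\beta+2)}$ and $x=p_\delta$, with $p\in V$ and $t\le\delta\le2t$. Take $y=0$, and write $b_i=b_x(R_i)$ for the points in $B(x,r_0)$.

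By Lemma A.1 and Markov's inequality, with probability at least $4/5$ the set $\mathcal A$ exists and $\sum b_i^2\le Cnt^2$. Let $P$ be the conditional law (4) of these labels, and $P_0$ the fair law. The Cauchy–Schwarz inequality and $|b_i|\le1/4$ give

$$P_0(\mathcal A)^2\le P(\mathcal A)\prod_i(1-4b_i^2)^{-1}\le P(\mathcal A)\exp\Big(8\sum_ib_i^2\Big).$$

So $x$ is misclassified with probability at least $cn^{-2}e^{-Cnt^2}$. The integral of $2|s|\,d\mu$ over these $x$ is at least $e^{-Ct^{-\beta}}$. Finally, $nt^2=t^{-\beta}=n^{\beta/(\beta+2)}$. ∎

## Appendix B: Results for kNN Classification

### B.1 Theorems 4.1(ii) and 4.2(ii)

We check that an adaptive kNN classifier is a local vote. By (8) and $\kappa n\ge1$, with probability at least $9/10$ the ball $B(x,r_0)$ holds $N\ge\kappa n$ training points.

Let $\mathcal A$ consist of the labelings in which $y$ has a strict majority among the $j$ nearest neighbors, for every $j\le N$. Properties (a) and (b) are immediate. By the reflection principle, the fair probability of $\mathcal A$ is

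$$2^{-N}\binom{N-1}{\lfloor(N-1)/2\rfloor}\ge\frac1{2N}.$$

Proposition A.4 now applies. ∎

### B.2 Theorems 4.1(i) and 4.2(i)

Suppose that $\mu(B(x,r))\ge2k/n$ and that $\operatorname{sgn}(s(x))\,b_x\ge t>0$ on $(0,r]$. Then (4), (8) and Hoeffding's inequality give

$$\Pr\{\hat y_k(x)\ne\hat y_*(x)\}\le e^{-k/4}+e^{-2kt^2}.\tag{9}$$

Fix a small $t_0>0$. By uniform continuity and (9), points with $|s(x)|\ge t_0$ have error probability at most $2e^{-ck}$ once $k/n$ is small enough.

By compactness, every other $x\in W$ equals $p_\delta$ with $p\in\Sigma'$, and $s(x)=(\lambda(p)+O(\delta))\delta$. Both $|\delta|$ and $\operatorname{dist}(p,\Sigma)$ tend to $0$ uniformly with $t_0$.

**Proof of Theorem 4.1(i).** Here $\delta_p(r)=0$. Reduce $\kappa$ if necessary. Lemma A.1 and (9) then bound the error probability by $2e^{-cks(x)^2}$ on all of $W$. Hence

$$\mathcal E(\hat y_k)\le\alpha e^{-\gamma t^{-\beta}}+2e^{-ckt^2}.$$

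Take $t=k^{-1/(\beta+2)}$. ∎

**Proof of Theorem 4.2(i).** Fix $\epsilon\in(0,1/2)$. Put $L=\ln(n/k)$ and $\ell=(\gamma/L)^{1/\beta}$. The assumptions on $k$ give $L\to\infty$ and $k\ell^{2q}/L^q\to\infty$.

*Upper bound.* Take $t_0$ small in terms of $\epsilon$, and let $x=p_\delta$ with $|s(x)|<t_0$. Suppose $\delta\ge0$, as the other case is symmetric. Put $r_+=(1-\epsilon)^{-2}\ell/\lambda(p)$.

The ball $B(x,r_+)$ contains the ball of radius $\epsilon r_+/8$ about $x+(1-\epsilon/8)r_+\nu(p)$. On the smaller ball, $s\ge(1-\epsilon/2)\lambda r_+$. So for large $n$,

$$\mu(B(x,r_+))\ge\exp\big(-\gamma((1-\epsilon)\lambda r_+)^{-\beta}\big)=e^{-(1-\epsilon)^\beta L}\ge2k/n.$$

By Lemma A.2 and the continuity of $\theta$, for all $r\le r_+$,

$$\lambda|\delta_p(r)|\le t_1:=(1+\epsilon)(1-\epsilon)^{-2q}\theta_*\ell^q.$$

If $\lambda|\delta|\ge(1+\epsilon)t_1$, then Lemma A.1 and (9) bound the error probability by $2e^{-ck\ell^{2q}}$. This is negligible, as is the error from points with $|s|\ge t_0$. The remaining points have $|s|\le(1+2\epsilon)t_1$. By (1), their mass is at most $\alpha\exp(-(1-O(\epsilon))C_*L^q)$. Let $\epsilon\to0$.

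*Lower bound.* Take $T$ from Lemma A.3 and let $x\in T$. The expected number of training points in $B(x,r_-)$ is at most $ke^{-cL}$. By Markov's inequality and (8), with probability tending to one, at most $ke^{-cL/2}$ of the $k$ neighbors lie in $B(x,r_-)$ and all of them lie in $B(x,r_0)$.

On this event, the conditional mean of the average label lies on the wrong side of $1/2$ by at least $c\ell^q$. Since $k\ell^{2q}\to\infty$, Hoeffding's inequality shows that $x$ is misclassified with probability tending to one, uniformly on $T$. Integrate over $T$ and let $\epsilon\to0$. ∎

### B.3 Corollary 4.3

We have

$$S_p(r)=\max_{\|e\|=r}s(p+e)=\lambda r+\tfrac12\partial_\nu^2\eta(p)\,r^2+O(r^3).$$

So $\sigma_2=\frac12\partial_\nu^2\eta$. It is the only obstruction of order $2$, and (3) gives $\theta=-\sigma_2/\lambda$. ∎

### B.4 Theorem 4.4

In a distance valley, $\lambda=1$ and $S_p(u)=u$, so the obstructions $\sigma_i$ vanish. Over the tangent plane at $p$, the parallel surface $\{s=u\}$ is the graph of

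$$u+\tfrac12\zeta^\top A(\mathrm{Id}-uA)^{-1}\zeta+O(\|\zeta\|^3).$$

In the proof of Lemma 3.1 we therefore have $\zeta_0=0$, and $M=(\mathrm{Id}-uA)^{-1}$ at $\zeta=0$. The Jacobian of $(u,\zeta)\mapsto y$ is $1$ there. Hence

$$J_p(u,0)=\det(\mathrm{Id}-uA)^{1/2}.\tag{10}$$

**Proof of (i).** By (10), $a_{10}=-H/2$. Its order $\beta+2$ is smaller than that of every other obstruction $a_{ij}$. So $\theta=H/(2\beta\gamma)$, which gives the stated $C_*$. ∎

**Proof of (ii).** For a hyperplane, use the reflection in it. For a helicoid, use the half-turn about the ruling through $p$. Each of these isometries fixes $p$, preserves $\Gamma$ near $p$, and reverses $\nu(p)$. So it sends $s$ to $-s$ and preserves $f$ near $p$. The valley is balanced. ∎

Part (iii) needs two lemmas. In both, $\Gamma\subset\mathbb R^3$ is minimal.

**Lemma B.1.** *We have $a_{i0}=0$ for odd $i$, $a_{11}=0$, and $a_{31}=Q/16$.*

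**Proof.** The determinant $\omega=\det(\mathrm{Id}-uA)=1+Ku^2$ is even in $u$, so (10) gives the first claim.

In the coordinates $y=p+u\nu(p)$ we have $s=u$, and the Euclidean Laplacian is

$$\Delta=\partial_u^2+\frac{2Ku}{\omega}\,\partial_u+\frac1\omega\operatorname{div}_\Gamma\big(\omega\,(\mathrm{Id}-uA)^{-2}\nabla_\Gamma\,\cdot\big).$$

The part of $\Delta$ that reverses parity in $u$ is $2u\operatorname{div}_\Gamma(A\nabla_\Gamma\,\cdot)$, plus a tangential operator with coefficients $O(u^3)$. The tangential terms annihilate functions of $u$ alone, and only $\partial_u^2$ lowers the order in $u$. Codazzi's equation gives $\operatorname{div}_\Gamma A=\nabla_\Gamma H=0$, so $\operatorname{div}_\Gamma(A\nabla_\Gamma K)=Q$.

The function $\Delta u=2Ku+O(u^3)$ is odd. Therefore

$$(\Delta^2u)^e=4Qu^2+O(u^4),\qquad\Delta^2u|_\Gamma=0,\qquad\Delta^3u|_\Gamma=8Q.$$

The function $\Delta(u^3)=6u+6Ku^3+O(u^5)$ is also odd. Therefore

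$$(\Delta^2u^3)^o=(36+12)Ku+O(u^3),\qquad(\Delta^2u^3)^e=12Qu^4+O(u^6),$$

$$(\Delta^3u^3)^e=(96+144)Qu^2+O(u^4),\qquad\Delta^4u^3|_\Gamma=480Q.$$

Pizzetti's formula states that the average of an analytic function $F$ over a small sphere $\partial B(p,r)\subset\mathbb R^3$ is $\sum_lr^{2l}\Delta^lF(p)/(2l+1)!$. We compare it with (2), where $\tau$ is uniform on $[-1,1]$.

The coefficient of $r^4$ in the average of $s$ gives $\frac2{15}a_{11}=0$. The coefficient of $r^6$ for $s$ and the coefficient of $r^8$ for $s^3$ give

$$\frac2{35}a_{31}+\frac8{105}a_{12}=\frac{8Q}{7!},\qquad\frac2{63}a_{31}+\frac8{315}a_{12}=\frac{480Q}{9!}.$$

Three times the second equation minus the first is $\frac4{105}a_{31}=\frac Q{420}$. ∎

**Lemma B.2.** *If $Q\equiv0$, then $\Gamma$ lies in a plane or a helicoid.*

**Proof.** If $K\equiv0$, then $A\equiv0$ and $\Gamma$ is planar. Otherwise work near a point where $K\ne0$. There the Hopf differential is holomorphic and nonzero. So there are coordinates $(v_1,v_2)$ in which the metric is $E(dv_1^2+dv_2^2)$ and the second fundamental form is $2\,dv_1dv_2$. Then $K=-E^{-2}$.

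Let subscripts on $K$, $E$ and $Z:=E^{-3}$ denote partial derivatives. Then

$$Q=\frac2{E^2}\Big(K_{12}-\frac{E_2K_1+E_1K_2}{2E}\Big)=-\frac4{3E}\,Z_{12}.$$

So $Z=F(v_1)+G(v_2)$ for some analytic $F$ and $G$. Gauss's equation $(\partial_1^2+\partial_2^2)\ln E=2/E$ becomes

$$(F''+G'')(F+G)-F'^2-G'^2=-6(F+G)^{7/3}.$$

Suppose that neither $F$ nor $G$ is constant. On a small rectangle we may then use $F$ and $G$ as independent variables. After expanding, each term on the left is affine in $F$ or affine in $G$. So $\partial_F^2\partial_G^2$ annihilates the left side but not the right, a contradiction.

Hence, say, $E$ depends only on $v_1$. The curves $v_2=\text{const}$ are then both geodesic and asymptotic, so they are straight lines. Catalan's theorem states that a ruled minimal surface lies in a plane or a helicoid. Both are zero sets of real-analytic functions on $\mathbb R^3$, so the conclusion extends to the connected analytic surface $\Gamma$. ∎

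**Proof of (iii).** Lemma B.2 gives $Q\not\equiv0$. By Lemma B.1, $a_{31}=Q/16$, and its order is $2\beta+6$. Every other nonzero obstruction has $j=1$ and $i\ge5$, or has $j\ge2$, so its order is larger. Since $\pi_1=2$, formula (3) gives $\theta=-Q/(8\beta^2\gamma^2)$, and the value of $C_*$ follows. ∎

## Appendix C: Results for Ensemble kNN Classification

### C.1 Theorem 5.1

We check that ekNN is a local vote. Each subset is an i.i.d. sample of size $\tilde n\ge1/\kappa$. By (8) and a union bound, the probability that some subset uses a neighbor outside $B(x,r_0)$ is at most

$$me^{-\mu_0\tilde n/8}\le e^{-\mu_0\tilde n/10}\le e^{-4}<1/10.$$

Otherwise the ensemble estimate is $\sum_iw_iY_i$. The weights are nonnegative, sum to one, vanish outside $B(x,r_0)$, and are determined by the distances and the subsets.

Let $\mathcal A$ consist of the labelings for which $\sum_iw_i(2Y_i-1)$ strictly favors $y$. Properties (a) and (b) hold. Under fair labels this sum is symmetric. It vanishes with probability at most $1/2$, as we see by flipping one label of positive weight. So $\mathcal A$ has fair probability at least $1/4$, and Proposition A.4 applies. ∎

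### C.2 Proposition 5.2

Choose $t_0$ so that each $x\in W$ with $|s(x)|<t_0$ equals $p_\delta$ with $p\in\Sigma'$ and $|\delta|\le r_1$. Choose $\varrho\le r_1$ so that $s$ varies by at most $t_0/2$ over distance $2\varrho$.

Only $O(t^{-D})$ cubes meet $\mathcal X$. By the Chernoff and Hoeffding bounds, the following hold outside an event of probability $Ct^{-D}e^{-cnt^{D+2}}$:

- every cube of mass at least $2c_0t^D$ is full;
- in every full cube, the average label is within $t$ of the average of $\eta$ over its training points.

Assume both, and let $n$ be large. Each ball $B(x,\varrho)$ has mass bounded below, so it meets a full cube if $c_0$ is small. Hence every $x$ with $|s(x)|\ge t_0$ is classified correctly.

Now let $0<s(x)<t_0$. The density is bounded below on the cube containing $x+\varrho\nu(p)$, so this cube is full if $c_0$ is small. The largest average is therefore at least $\eta(x)+\varrho-Ct$. Since $\|\nabla s\|=1$, the smallest is at least $\eta(x)-\varrho-Ct$. So $x$ is classified correctly when $s(x)>Ct$. The negative side is symmetric.

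By (1),

$$\mathcal E\le\alpha e^{-\gamma(Ct)^{-\beta}}+Ct^{-D}e^{-cnt^{D+2}}.$$

The claim follows because $nt^{D+2}=t^{-\beta}=n^{\beta/(\beta+2+D)}$. ∎
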